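# The Limits of SOLAM: A Tight Worst-Case Rate and a Critical Step-Size Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

SOLAM, due to Ying, Wen and Lyu, minimizes the square-loss AUC risk over a ball of radius $R$ in one pass, at the rate $\tilde{\mathcal O}(1/\sqrt T)$. Its authors asked whether this rate can be improved to $\mathcal O(1/T)$, and whether the output converges to a minimizer. We show that for SOLAM the worst-case answer to both questions is no.

First, let the data have dimension at least two and norm at most $1/(10R)$. The optimally tuned worst-case excess risk is then $\Theta(1/\sqrt{p_0T})$ for $T\ge1/p_0$, where $p_0$ is the order of the minority class probability. The lower bound covers all step sizes computed from past data and all averages of the iterates.

Second, for step sizes $\zeta t^{-\theta}$ with $0<\theta<1$, and for every bounded distribution with positive optimal risk, we determine exactly when the output converges. It fails to converge precisely when the data contain an intercept, some minimizer lies strictly inside the ball, and $\theta=1/2$. In that case its limit points almost surely fill a segment.

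## 1 Introduction

The area under the ROC curve (AUC) measures how often a scoring function places a positive example above a negative one. Its surrogate risks involve pairs of examples, so early online methods kept a buffer [16] or covariance matrices [3]. Ying, Wen and Lyu [15] rewrote the square-loss risk as a saddle point problem over single examples. Their algorithm, SOLAM, applies stochastic descent-ascent [12] to this problem with $\mathcal O(d)$ memory. Two of their closing questions concern this algorithm: can its quadratic structure yield the rate $\mathcal O(1/T)$, and does its output converge in norm?

Later work obtained $\tilde{\mathcal O}(1/T)$ rates with other algorithms. Liu et al. [10] use restarts on an $\ell_1$ ball, and Natole et al. [11] use a strongly convex penalty. Lei and Ying [9] use a different gradient estimator, and also bound the distance to the solution set. These bounds depend on a strong convexity or quadratic growth constant, and they leave both questions about SOLAM open.

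Statistical lower bounds cannot settle the first question. Regularized empirical risk minimization on $n$ disjoint pairs has excess risk $\mathcal O(d/n)$, regardless of conditioning [5]. The closest algorithmic lower bounds that we know concern SGD with prescribed steps and averaging [4, 13], or its last iterate [6, 18]. In particular, [18] proves a $1/\sqrt n$ barrier for the last iterate of projected least-squares SGD with a constant step.

Both of our answers come from one observation. Suppose some linear function of the features is a nonzero constant, as happens with a bias coordinate or a complete one-hot encoding. Then one combination of SOLAM's variables is driven by label noise and has no restoring force. It repeatedly carries the iterate to the boundary of the ball, and each projection shrinks the informative coordinates too. Our contributions are as follows.

- For $d\ge2$ and data of norm at most $1/(10R)$, we prove an $\Omega(1/\sqrt{p_0T})$ lower bound over the whole convex hull of the iterates. The step-size rule may use all past data and know both class-conditional laws. A constant step matches the bound.
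- For steps $\zeta t^{-\theta}$ with $0<\theta<1$ and positive optimal risk, we give a necessary and sufficient condition for almost sure convergence of the output.
- In these settings, the choice $\theta=1/2$ of [15] is the only exponent whose worst-case rate is optimal up to logarithms. It is also the only exponent at which convergence can fail.

## 2 Method

The examples $z_t=(x_t,y_t)$ are i.i.d. from a distribution $\rho$ on $\mathcal X\times\{\pm1\}$, where $\mathcal X\subset\mathbb R^d$ and $\kappa=\sup_{x\in\mathcal X}\|x\|<\infty$. Put $Y_t=\mathbb I_{[y_t=1]}$, $p=\Pr(y=1)\in(0,1)$ and $q=p(1-p)$. Let $\mu_\pm$ be the class means, $\mu=\mu_+-\mu_-$, and $\Sigma$ the sum of the two class covariances. The task is to minimize
$$L(w)=\mathbb E\big[(1-w^\top(x-x'))^2\mid y=1,y'=-1\big]=w^\top\Sigma w+(1-\mu^\top w)^2$$
over $\mathcal B=\{\|w\|\le R\}$. We write $L^*$ for the minimum and $\mathcal E(w)=L(w)-L^*$.

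### 2.1 The Saddle Point Problem and SOLAM

Let $u=(w,a,b,\alpha)$ range over $\Omega=\mathcal B\times[-R\kappa,R\kappa]^2\times[-2R\kappa,2R\kappa]$. The saddle function of [15] is
$$F(u;z)=(1-p)Y(w^\top x-a)^2+p(1-Y)(w^\top x-b)^2+2(1+\alpha)(p-Y)w^\top x-q\alpha^2 .$$
Its expectation is
$$f(u)=q\big[L(w)-1+(a-w^\top\mu_+)^2+(b-w^\top\mu_-)^2-(\alpha+\mu^\top w)^2\big].\tag{1}$$

Let $g=(\partial_{(w,a,b)}f,-\partial_\alpha f)$, and let $G_t$ be the corresponding vector for $F(\cdot\,;z_t)$ at $u_t$. Let $\hat G_t$ be $G_t$ with $p$ replaced by $\hat p_t=\frac1t\sum_{j\le t}Y_j$. From a fixed $u_1\in\Omega$, SOLAM computes
$$u_{t+1}=P_\Omega(u_t-\gamma_t\hat G_t),\qquad \bar u_T=\Gamma_T^{-1}\sum_{t\le T}\gamma_tu_t,\qquad\Gamma_T=\sum_{t\le T}\gamma_t .$$
Differentiating $F$ gives, with $C$ depending only on $R$ and $\kappa$,
$$\|\hat G_t\|\le C(Y_t+\hat p_t),\qquad\|G_t\|\le C(Y_t+p),\qquad\|\hat G_t-G_t\|\le C|\hat p_t-p| .\tag{2}$$

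By (1), the duality gap of $f$ on $\Omega$ satisfies $\mathrm{gap}(u)\ge q\,\mathcal E(w)$. For deterministic steps, Theorem 2 of [15] states that with probability at least $1-\delta$,
$$\mathrm{gap}(\bar u_T)\le \frac{C\sqrt{\ln(4T/\delta)}}{\Gamma_T}\Big[1+\sum_{t\le T}\gamma_t^2+\Big(\sum_{t\le T}\gamma_t^2\Big)^{1/2}+\sum_{t\le T}\frac{\gamma_t}{\sqrt t}\Big].\tag{3}$$

### 2.2 A Direction with No Restoring Force

Define
$$\beta_t=2\gamma_t|Y_t-\hat p_t|,\qquad r_t=w_t^\top x_t-Y_ta_t-(1-Y_t)b_t,\qquad A_t=1+\alpha_t-y_tr_t .$$
The update of $w$ is
$$\tilde w_t=w_t+\beta_tA_ty_tx_t,\qquad w_{t+1}=\nu_t\tilde w_t,\qquad\nu_t=\min\{1,R/\|\tilde w_t\|\}.\tag{4}$$
The variable $a_t$ (if $y_t=1$) or $b_t$ (if $y_t=-1$) receives the increment $\beta_tr_t$ and is clipped to $[-R\kappa,R\kappa]$. The other one is unchanged.

We say that $\rho$ *has an intercept* if $e^\top x=m$ almost surely for some unit vector $e$ and some $m>0$. In that case, put
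$$U_t=e^\top w_t/m+a_t+b_t,\qquad\tilde U_t=e^\top\tilde w_t/m+a_{t+1}+b_{t+1}.$$

**Lemma 1.** *We always have $|\tilde U_t-U_t-\beta_ty_t(1+\alpha_t)|\le\beta_t|r_t|$. If $\beta_t\le1$, then*
$$\tilde U_t-U_t=\beta_ty_t(1+\alpha_t)=2\gamma_t(1+\alpha_t)(Y_t-\hat p_t).$$

*Proof.* By (4), $e^\top(\tilde w_t-w_t)/m=\beta_ty_t(1+\alpha_t)-\beta_tr_t$. The change in $a_t+b_t$ lies between $0$ and $\beta_tr_t$. If $\beta_t\le1$, the updated variable is a convex combination of its old value and $w_t^\top x_t$. It is therefore not clipped, and its change is exactly $\beta_tr_t$. □

## 3 Analysis

A *step-size rule* chooses each $\gamma_t\ge0$ as a measurable function of $z_1,\dots,z_{t-1}$ and an independent random seed. Let $\mathcal F_t$ be the $\sigma$-field these generate. The steps need not be bounded or monotone.

**Theorem 1.** *Let $d\ge2$, $R\kappa\le1/10$, $0<p_0\le1/8$ and $T\ge1/p_0$, and fix $u_1$. There are two class-conditional laws, supported on three points in total, with the following property. For every step-size rule there is a $p\in[2p_0,3p_0]$ such that, with probability at least $9/10$,*
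$$\mathcal E(w)\ge\frac{c}{\sqrt{p_0T}}\qquad\text{for all }w\in\mathrm{conv}\{w_1,\dots,w_{T+1}\}.$$
*The constant $c>0$ depends only on $R$ and $\kappa$.*

The class-conditional laws are fixed before the rule, so the rule may know $L$ itself. Only the exact value of $p$ is chosen afterwards. The bound is tight in both $T$ and $p_0$.

**Proposition 1.** *Let $p_0\le1/8$ and $\gamma_t=1/\sqrt{p_0T}$. For every $d$ and every $\rho$ with $p\in[2p_0,3p_0]$, we have $\mathbb E\,\mathcal E(\bar w_T)\le C/\sqrt{p_0T}$, where $C$ depends only on $R$ and $\kappa$.*

For $\gamma_t=\zeta t^{-\theta}$, bound (3) gives the rate $\tilde{\mathcal O}(T^{-\min(\theta,1-\theta)})$. The proof of Theorem 1 also shows that this exponent is exact.

**Corollary 1.** *Let $d\ge2$, $R\kappa\le1/10$ and $\gamma_t=\zeta t^{-\theta}$, with $\zeta>0$ and $0<\theta<1$. For every $T$ there is a distribution with $p\in[1/4,3/8]$ such that $\mathcal E(\bar w_T)\ge cT^{-\min(\theta,1-\theta)}$ with probability at least $9/10$. Here $c>0$ depends only on $R,\kappa,\zeta,\theta$.*

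To describe convergence, let
$$N=\ker(\Sigma+\mu\mu^\top)=\{v:v^\top x\text{ is a.s. constant}\},\qquad N_0=\{v:v^\top x=0\text{ a.s.}\}.$$
The function $L$ is invariant along $N$ and strictly convex on $N^\perp$. Its minimizers in $\mathcal B$ therefore form the set $(w^\dagger+N)\cap\mathcal B$, where $w^\dagger\in N^\perp$ is the minimizer of least norm. An intercept exists exactly when $N\ne N_0$. We then choose $e\perp N_0$, so that $N=N_0\oplus\mathbb Re$.

**Theorem 2.** *Let $R,\kappa,d$ be arbitrary, and let $\gamma_t=\zeta t^{-\theta}$ with $\zeta>0$ and $0<\theta<1$.*

*(a) If $\rho$ has no intercept, or if $\|w^\dagger\|=R$, then $\bar w_T$ converges almost surely to a minimizer.*

*(b) Suppose that $\rho$ has an intercept, $\|w^\dagger\|<R$ and $L^*>0$. Put $\ell=(R^2-\|w^\dagger\|^2)^{1/2}$. The following hold almost surely.*

- *If $\theta>1/2$, then $\bar w_T$ converges to a minimizer.*
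- *If $\theta<1/2$, then $\bar w_T\to w^\dagger$.*
- *If $\theta=1/2$, the set of limit points of $\bar w_T$ is the whole segment $\{w^\dagger+\tau e:|\tau|\le\ell\}$.*

The assumption $L^*>0$ excludes only the case in which some feasible $w$ gives almost every positive–negative pair a score difference of exactly one.

### 3.1 Proofs of the Rates

In this subsection, $c$ and $C$ are positive constants that may change from line to line. They depend only on $R$ and $\kappa$, and in Corollary 1 also on $\zeta$ and $\theta$.

**The instance.** Choose orthonormal vectors $e,e'$ with $w_1\in\mathbb Re$. Let $0<\sigma\le\kappa/2$ and $m=\sqrt{\kappa^2-\sigma^2}\ge\kappa/2$. Negative examples equal $me$. Positive examples equal $me+\sigma\xi e'$, where $\xi$ is a random sign with mean $\sigma R/2$. Writing $s=w^\top e'$, we have $L(w)=1-\sigma^2Rs+\sigma^2s^2$, so
$$\mathcal E(w)=\sigma^2(s-R/2)^2.\tag{5}$$

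Let $s_t=w_t^\top e'$ and $\tilde s_t=\tilde w_t^\top e'$, so that $s_1=0$. Since $R\kappa\le1/10$, we have $|\alpha_t|,|r_t|\le1/5$ and $A_t\in[3/5,7/5]$. Also $\nu_t\beta_tA_t\|x_t\|\le\nu_t\|\tilde w_t\|+\|w_t\|\le2R$. Hence, for any step size,
$$|s_{t+1}|\le|s_t|+C\sigma Y_t.\tag{6}$$

**A prior on $p$.** For fixed $p$, the increment in Lemma 1 has a drift caused by the error of $\hat p_t$. We reduce this drift by drawing $p$ from the $\mathrm{Beta}(1,1/p_0)$ law, which makes $\hat p_{t-1}$ nearly the posterior mean. Let $\mathbb Q$ be the resulting joint law. The prior mass of $[2p_0,3p_0]$ is
$$(1-2p_0)^{1/p_0}-(1-3p_0)^{1/p_0}\ge(3/4)^8-\exp(-3)>1/20.\tag{7}$$
By Laplace's rule of succession for a Beta prior,
$$\pi_t:=\mathbb Q(Y_t=1\mid\mathcal F_t)=\frac{1+(t-1)\hat p_{t-1}}{t+1/p_0}.$$
This is a convex combination of $\hat p_{t-1}$ and $p_0/(1+p_0)$. Call a time $t\ge2$ *regular* if $\hat p_{t-1}\in[p_0,4p_0]$. At regular times,
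$$p_0/2\le\pi_t\le4p_0\le1/2,\qquad|\pi_t-\hat p_{t-1}|\le4/t.\tag{8}$$
Put $\eta_t=\gamma_t(t-1)/t$ and $h_t=\min(\eta_t,1)$. Then $\gamma_t(Y_t-\hat p_t)=\eta_t(Y_t-\hat p_{t-1})$.

**The potential.** Let $B=2R/\kappa+3$, so that $|U_t|\le B-2$. Define
$$\varphi(U)=1-\epsilon\exp(-40U),\qquad\Psi_t=s_t^4\varphi(U_t).$$
Here $\epsilon=\epsilon(R,\kappa)>0$ is small enough that $\varphi\ge1/2$ and $(\ln\varphi)'\le\kappa/R$ on $[-B,\infty)$. Label noise lowers $\Psi_t$ on average because $\varphi$ is concave. The next lemma shows that projection cannot reverse this loss.

**Lemma 2.** *If $U\ge\max(\tilde U_t,-B)$, then $\Psi_{t+1}\le\tilde s_t^4\varphi(U)$.*

*Proof.* We must show $\nu_t^4\varphi(U_{t+1})\le\varphi(U)$. If $\nu_t\le1/2$, the left side is at most $1/16$, and we are done. Otherwise $\|w_{t+1}-\tilde w_t\|\le2R(1-\nu_t)$, so $U_{t+1}\le U+4R(1-\nu_t)/\kappa$. As $\varphi$ is increasing,
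$$\varphi(U_{t+1})\le\varphi(U)\exp(4(1-\nu_t))\le\varphi(U)\nu_t^{-4}.\qquad\square$$

**Lemma 3.** *At every regular time,*
$$\mathbb E_{\mathbb Q}[\Psi_{t+1}\mid\mathcal F_t]\le\Psi_t-cp_0h_t^2s_t^4+Cp_0\big(h_t\sigma^2|s_t|^3+h_t^2\sigma^4\big)+\frac{C}{p_0t^2}.\tag{9}$$

*Proof.* We drop the index $t$, and all expectations are conditional on $\mathcal F_t$.

*Large steps, $\eta\ge1/2$.* Put $E=1-\varphi(U)$, so that $c\le E\le1/2$. On a negative example we have $\tilde s=s$ and $\beta\ge p_0$. Lemma 1 gives $\tilde U\le U-3\beta/5\le U-p_0/2$. By Lemma 2,
$$\Psi_{t+1}\le s^4\varphi(U-p_0/2)\le\Psi-20p_0Es^4 .$$
On a positive example, (6) gives
$$\Psi_{t+1}\le(|s|+C\sigma)^4\le(1+E)s^4+C\sigma^4=\Psi+2Es^4+C\sigma^4 .$$
Averaging with (8) yields $\mathbb E\Psi_{t+1}\le\Psi-2p_0Es^4+Cp_0\sigma^4$. This implies (9), since $h\in[1/2,1]$.

*Small steps, $\eta<1/2$.* Now $\beta\le1$, so Lemma 1 gives
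$$\Delta:=\tilde U-U=2\eta(1+\alpha)(Y-\hat p_{t-1}).$$
Thus $|\tilde U|\le B$, and $\tilde U$ does not depend on the sign $\xi$. By (8), $|\mathbb E\Delta|\le C\eta/t$ and $\mathbb E\Delta^2\ge c\eta^2\pi(1-\pi)\ge cp_0\eta^2$. Since $\varphi''\le-c$ on $[-B,B]$,
$$\mathbb E\varphi(\tilde U)\le\varphi(U)+\frac{C\eta}{t}-cp_0\eta^2\le\varphi(U)-\frac c2p_0\eta^2+\frac{C}{p_0t^2}.\tag{10}$$

On a negative example, $\tilde s=s$. On a positive one,
$$\tilde s-s=\beta\sigma\big[(1+\alpha+a-m\,e^\top w)\xi-\sigma s\big].$$
This increment has size at most $C\eta\sigma$, and its mean over $\xi$ has size at most $C\eta\sigma^2$. We apply $(s+v)^4-s^4\le4s^3v+8s^2v^2+3v^4$, average over $\xi$, and use $\pi\le4p_0$. This gives
$$\mathbb E\big[(\tilde s^4-s^4)\varphi(\tilde U)\big]\le Cp_0\big(\eta\sigma^2|s|^3+\eta^2\sigma^2s^2+\eta^4\sigma^4\big).\tag{11}$$

By Lemma 2, $\mathbb E\Psi_{t+1}$ is at most $s^4$ times the bound (10), plus the bound (11). Young's inequality bounds the middle term of (11) by a small multiple of $p_0\eta^2s^4$ plus $Cp_0\eta^2\sigma^4$. This proves (9). □

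**Proof of Theorem 1.** Take $\sigma^2=c_0/\sqrt{p_0T}\le c_0$ and $t_0=\lceil K/p_0\rceil+1$, with $K\ge60$ and $c_0\le\min(1,\kappa^2/4)$ to be chosen. The constants $c,C$ do not depend on $K$ or $c_0$.

Let $t_*$ be the first time $t\ge t_0$ that is not regular. For fixed $p\in[2p_0,3p_0]$, Doob's inequality for the reverse martingale $\hat p_n$ gives
$$\Pr(t_*<\infty)\le\frac{p}{(t_0-1)p_0^2}\le\frac3K\le\frac1{20}.\tag{12}$$
On $\{t_*>t_0\}$, at most $5K$ positive examples arrive before time $t_0$. By (6), on this event,
$$|s_t|\le CK\sigma\qquad(t\le t_0).\tag{13}$$

For $t\ge t_0$ put $Z_t=\Psi_t\mathbb I_{[t_*>t]}$, which is $\mathcal F_t$-measurable. Young's inequality and $|s_t|\le R$ let us absorb the cubic term of (9) into the negative term. Hence
$$\mathbb E_{\mathbb Q}[Z_{t+1}\mid\mathcal F_t]\le Z_t+Cp_0\sigma^4+C/(p_0t^2).$$
Adding the remaining error terms up to time $T$ turns $Z_t$ into a nonnegative supermartingale. Its maximal inequality and (13) give
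$$\mathbb Q\Big(\max_{t_0\le t\le T+1}Z_t\ge\tfrac12(R/4)^4\Big)\le C\big(K^4\sigma^4+p_0T\sigma^4+1/K\big)\le C\big(K^4c_0^2+1/K\big).\tag{14}$$
(If $T+1<t_0$, this event is empty.)

Choose $K$ large and then $c_0$ small, so that (14) is at most $1/400$ and (13) is at most $R/4$. By (7), for some $p\in[2p_0,3p_0]$ the event in (14) has probability at most $1/20$. Combining this with (12), with probability at least $9/10$ we have $|s_t|\le R/4$ for all $t\le T+1$. The same bound then holds on the convex hull, where (5) gives $\mathcal E\ge\sigma^2R^2/16$. □

**Proof of Corollary 1.** Use the same construction with $p_0=1/8$ and $\sigma^2=c_0T^{-\min(\theta,1-\theta)}$.

If $\theta\ge1/2$, the positive error terms in (9) total at most $C\gamma_t\sigma^2+C/t^2$. Their sum over $t_0\le t\le T$ is at most $C(c_0+1/K)$, and the previous proof applies.

If $\theta<1/2$, then $h_t\ge ct^{-\theta}$. For $t_0\le t\le T$ this gives $\sigma^2/h_t\le Cc_0$ and $t^{-2}\le Ch_t^2/K$. By Young's inequality, the cubic term in (9) is at most a small multiple of $h_t^2s_t^4$ plus $Ch_t^2(\sigma^2/h_t)^4$. Therefore, with $c\le1$,
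$$\mathbb E_{\mathbb Q}Z_{t+1}\le(1-ch_t^2)\,\mathbb E_{\mathbb Q}Z_t+Ch_t^2(c_0^2+1/K).$$
By induction, $\mathbb E_{\mathbb Q}Z_t\le C(K^4c_0^2+1/K)$. Jensen's inequality and (13) give a bound of the same form for $\mathbb E_{\mathbb Q}[(\bar w_T^\top e')^4\mathbb I_{[t_*=\infty]}]$. Markov's inequality, (7), (12) and (5) finish the proof as before. □

**Proof of Proposition 1.** We follow the argument of [12, 15], keeping track of $p$. Write $\gamma$ for the step. Convexity and concavity give
$$T\,\mathrm{gap}(\bar u_T)\le\max_{u\in\Omega}\sum_{t\le T}\langle g(u_t),u_t-u\rangle .$$
Split $g(u_t)=\hat G_t+(G_t-\hat G_t)+(g(u_t)-G_t)$. By (2), $\mathbb E\|\hat G_t\|^2$ and $\mathbb E\|G_t\|^2$ are at most $Cp$.

The regret bound for projected gradient descent [17] bounds the first part by $\mathrm{diam}(\Omega)^2/(2\gamma)+\frac\gamma2\sum_t\|\hat G_t\|^2$, whose mean is at most $C\sqrt{p_0T}$. The second part has mean at most $C\sum_t\sqrt{p/t}\le C\sqrt{pT}$. In the third part, the terms involving $u_t$ have mean zero. The rest is at most $C\|\sum_t(g(u_t)-G_t)\|$, whose mean is at most $C\sqrt{pT}$. Dividing by $qT\ge p_0T$ proves the claim. □

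### 3.2 Proof of the Convergence Theorem

Constants may now depend on $\rho$, $\zeta$ and $\theta$. We use the almost sure bound $|\hat p_t-p|=\mathcal O(\sqrt{\ln t/t})$ throughout. The proof needs two more lemmas. The first shows that the iterates approach the set of saddle points. The second shows that at $\theta=1/2$ the labels produce long pushes in both directions.

Put $\alpha^*=-\mu^\top w^\dagger$ and
$$S=\{(w,w^\top\mu_+,w^\top\mu_-,\alpha^*):w\in(w^\dagger+N)\cap\mathcal B\}\subset\Omega .$$

**Lemma 4.** *Under the assumptions of Theorem 2(b), we have $1+\alpha^*=L^*$, and*
$$\langle g(u),u-u^*\rangle\ge c\,\mathrm{dist}(u,S)^2\qquad(u\in\Omega,\ u^*\in S).\tag{15}$$
*Moreover, $\mathrm{dist}(u_t,S)^2=\mathcal O(t^{-\theta/3})$ almost surely.*

*Proof.* Since $w^\dagger$ is interior, $\nabla L(w^\dagger)=0$, that is, $\Sigma w^\dagger=(1+\alpha^*)\mu$. Hence $L^*=-\alpha^*(1+\alpha^*)+(1+\alpha^*)^2=1+\alpha^*$. As $L^*>0$, the vector $\mu$ lies in the range of $\Sigma$, so $\ker\Sigma=N$.

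By (1), $g$ is affine and vanishes on $S$, and
$$\langle g(u),u-u^*\rangle=2q\big[(w-w^\dagger)^\top\Sigma(w-w^\dagger)+(a-w^\top\mu_+)^2+(b-w^\top\mu_-)^2+(\alpha-\alpha^*)^2\big].$$
The first term in brackets is at least $cD^2$, where $D=\|P_{N^\perp}w-w^\dagger\|$. Since $\|w^\dagger+P_Nw\|\le R+D$, the point
$$w^\dagger+\frac{R-\|w^\dagger\|}{R-\|w^\dagger\|+D}\,P_Nw$$
lies in $(w^\dagger+N)\cap\mathcal B$. It is within $CD$ of $w$, and (15) follows.

Let $d_t=\mathrm{dist}(u_t,S)^2$. Compare $u_{t+1}$ with the point of $S$ nearest to $u_t$. Nonexpansiveness of $P_\Omega$, (2) and (15) give
$$d_{t+1}\le(1-c\gamma_t)d_t+\gamma_t\big(\varepsilon_t+C\gamma_t+C|\hat p_t-p|\big),$$
where $\varepsilon_t$ is a bounded martingale difference.

Unroll this recursion from a fixed time after which $c\gamma_t<1$. The $j$th bracket receives the deterministic weight $\gamma_j\prod_{i=j+1}^t(1-c\gamma_i)$, and these weights sum to at most $1/c$. The initial term and the weights with $j<t/2$ are $\mathcal O(\exp(-c't^{1-\theta}))$. The other weights are $\mathcal O(t^{-\theta})$. The squared weights therefore sum to $\mathcal O(t^{-\theta})$.

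By Azuma's inequality and Borel–Cantelli, the martingale terms contribute $\mathcal O(t^{-\theta/2}\sqrt{\ln t})$ almost surely. The remaining terms contribute $\mathcal O(t^{-\theta}+\sqrt{\ln t/t})$. □

**Lemma 5.** *Let $M_t=\sum_{j\le t}\zeta j^{-1/2}(Y_j-\hat p_j)$. Almost surely, for every integer $K\ge2$ there are infinitely many $T$ such that*
$$M_t-M_s\ge K(t-s)/T-1/K\qquad(T\le s\le t\le KT).\tag{16}$$
*The same holds for $-M$.*

*Proof.* Put $P_j=\sqrt T(\hat p_j-p)$ and $k_j=(j-1)/\sqrt{jT}$. Since $Y_j-\hat p_j=(j-1)(\hat p_j-\hat p_{j-1})$,
$$M_j-M_{j-1}=\zeta k_j(P_j-P_{j-1}).$$
For $T<j\le KT$, the numbers $k_j$ increase and lie in $[1/2,\sqrt K]$. Let $H_T$ be the event that
$$\Big|P_j-\frac{2Kj}{\zeta T}\Big|<\frac1{2\zeta K^{3/2}}\qquad(T\le j\le KT).$$
On $H_T$, the linear part of $P_j$ contributes at least $K(t-s)/T$ to $M_t-M_s$. By summation by parts, the remainder contributes at most $1/K$ in absolute value. So $H_T$ implies (16).

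By Donsker's theorem, $(P_{\lfloor vT\rfloor})_{1\le v\le K}$ converges in law to $\sqrt q\,W(v)/v$, where $W$ is Brownian motion. This limit has full support in $C[1,K]$, so $\liminf_T\Pr(H_T)>0$. Hence $H_T$ occurs infinitely often with positive probability.

The event $H_T$ depends only on partial sums of the labels with index at least $T$. The event that it occurs infinitely often is therefore invariant under finite permutations of the labels. By the Hewitt–Savage law it has probability one. Reversing the sign of the linear part gives the claim for $-M$. □

**Proof of Theorem 2.** Apply (3) with $\delta=T^{-2}$ and use Borel–Cantelli. Almost surely $\mathcal E(\bar w_T)\to0$, so every limit point of $\bar w_T$ is a minimizer and $P_{N^\perp}\bar w_T\to w^\dagger$. By (4),
$$P_{N_0}w_t=\Big(\prod_{j<t}\nu_j\Big)P_{N_0}w_1,\tag{17}$$
which converges. This proves (a) when $N=N_0$. When $\|w^\dagger\|=R$, the minimizer is unique, and (a) follows again.

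We now assume the hypotheses of (b).

*The case $\theta>1/2$.* We use the standard quasi-Fejér argument [1]. For $u^*\in S$, (2) and (15) give
$$\mathbb E[\|u_{t+1}-u^*\|^2\mid\mathcal F_t]\le\|u_t-u^*\|^2+C\gamma_t^2+C\gamma_t\mathbb E[|\hat p_t-p|\mid\mathcal F_t].$$
The error terms have summable expectations, so $\|u_t-u^*\|$ converges almost surely [14]. This holds simultaneously on a countable dense subset of $S$, and hence on all of $S$. By Lemma 4, $(u_t)$ has a limit point in $S$. It therefore converges to that point, and so does $\bar u_T$.

*Reduction to a reflected walk.* Let $\tau_t=e^\top w_t$, $k=2m/(1+2m^2)$ and
$$X_t=\tfrac k2\big(U_t-(\mu_++\mu_-)^\top w^\dagger\big).$$
By Lemma 4, $a_t+b_t=(\mu_++\mu_-)^\top w^\dagger+2m\tau_t+o(1)$. Hence $X_t=\tau_t+o(1)$. Once $\gamma_t\le1/2$, Lemma 1 and (4) give
$$X_{t+1}=X_t+k\gamma_t(1+\alpha_t)(Y_t-\hat p_t)-\lambda_t\tau_{t+1},\qquad\lambda_t=\frac{1/\nu_t-1}{1+2m^2}.\tag{18}$$
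Here $0\le\lambda_t\le C\gamma_t$, and $\lambda_t>0$ only if $\|w_{t+1}\|=R$.

In each remaining case we will show that $\sum_t\lambda_t=\infty$. This forces $\prod_t\nu_t=0$, so $P_{N_0}w_t\to0$ by (17). Then $\|w_t\|^2=\|w^\dagger\|^2+\tau_t^2+o(1)$, and therefore
$$\limsup_t|\tau_t|\le\ell,\qquad|\tau_{t+1}|\to\ell\ \text{ along the times with }\lambda_t>0.\tag{19}$$
It will then remain only to study $e^\top\bar w_T$.

*The case $\theta=1/2$.* The series $\sum_t\gamma_t(\alpha_t-\alpha^*)(Y_t-\hat p_t)$ converges almost surely. To see this, write $Y_t-\hat p_t=(Y_t-p)+(p-\hat p_t)$ and use $\alpha_t-\alpha^*=\mathcal O(t^{-1/12})$ from Lemma 4. The first part is a martingale with finite total conditional variance, and the second converges absolutely. Thus (18) gives, as $s\to\infty$ and uniformly in $t\ge s$,
$$X_{t+1}-X_{s+1}=kL^*(M_t-M_s)-\sum_{j=s+1}^t\lambda_j\tau_{j+1}+o(1).\tag{20}$$
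The sequence $X_t$ is bounded, while $M_t$ is unbounded by Lemma 5. Hence $\sum_t\lambda_t=\infty$, and (19) holds.

Fix a large $K$, and let $T\to\infty$ along the times satisfying (16). Take any $t\in[2T,KT]$. Some $j\in(T,t]$ has $\lambda_j\tau_{j+1}>0$. Otherwise (20) would give $X_{t+1}-X_{T+1}\ge kL^*(K-1/K)-o(1)$, which is impossible for large $K$.

Let $s$ be the last such $j$. By (19), $X_{s+1}=\ell+o(1)$. Then (16) and (20) give
$$\tau_{t+1}\ge\ell-kL^*/K-o(1),$$
uniformly in $t\in[2T,KT]$. The indices up to $2T$ carry a fraction $\sqrt{2/K}+o(1)$ of the weight in $\bar w_{KT}$. Therefore $e^\top\bar w_{KT}\ge\ell-C/\sqrt K-o(1)$.

Letting $K\to\infty$ and using (19) gives $\limsup_Te^\top\bar w_T=\ell$. The same argument with $-M$ gives $\liminf_Te^\top\bar w_T=-\ell$. Since $\|\bar w_{T+1}-\bar w_T\|\to0$, every intermediate value is also a limit point.

*The case $\theta<1/2$.* Here the walk is fast enough for averaging to remove its fluctuations. We use test functions, as in the theory of weighted occupation measures [8] and reflected stochastic approximation [7].

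Let $\chi$ be a polynomial and $\varsigma=q(kL^*)^2/2>0$. Since $\theta<1/2$, we have $|\hat p_t-p|=o(\gamma_t)$. Expand $\chi$ to second order across the noise term of (18), and use the mean value theorem across the projection term. This gives
$$\chi(X_{t+1})-\chi(X_t)=\gamma_t\varepsilon_t+\gamma_t^2\big(\varsigma\chi''(\tau_t)+o(1)\big)-\lambda_t\big(\tau_{t+1}\chi'(\tau_{t+1})+o(1)\big),$$
where
$$\varepsilon_t=k(1+\alpha_t)\chi'(X_t)(Y_t-p)+\tfrac12\gamma_tk^2(1+\alpha_t)^2\chi''(X_t)\big((Y_t-p)^2-q\big)$$
is a bounded martingale difference.

Divide by $\gamma_t$ and sum up to $T$. By summation by parts, the left side is $\mathcal O(1/\gamma_T)=\mathcal O(T^\theta)$. By Azuma's inequality, $\sum_{t\le T}\varepsilon_t=\mathcal O(\sqrt{T\ln T})$ almost surely. Both are $o(\Gamma_T)$, because $\Gamma_T$ has order $T^{1-\theta}$. Hence
$$\varsigma\sum_{t\le T}\gamma_t\chi''(\tau_t)=\sum_{t\le T}\frac{\lambda_t}{\gamma_t}\big(\tau_{t+1}\chi'(\tau_{t+1})+o(1)\big)+o(\Gamma_T).\tag{21}$$

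First take $\chi(\tau)=\tau^2/2$, so that the left side is $\varsigma\Gamma_T$. If $\sum_t\lambda_t$ were finite, the right side would be $\mathcal O(1/\gamma_T)+o(\Gamma_T)=o(\Gamma_T)$, a contradiction. So (19) holds. The bracket in (21) then tends to $\ell^2>0$ along the times with $\lambda_t>0$, which gives $\sum_{t\le T}\lambda_t/\gamma_t=\mathcal O(\Gamma_T)$.

Next take $\chi(\tau)=\tau^3/6-\ell^2\tau/2$. Since $\chi'(\pm\ell)=0$, the right side of (21) is $o(\Gamma_T)$. The left side is $\varsigma\Gamma_T\,e^\top\bar w_T$. Thus $e^\top\bar w_T\to0$, and $\bar w_T\to w^\dagger$. □

## 4 Examples

**Non-convergence on an ordinary problem.** Let $p=1/2$ and $x=(1,\tilde x)$, where $\tilde x=y$ with probability $3/4$ and $\tilde x=-y$ otherwise. Take $R=1$. Then $w^\dagger=(0,2/5)$ and $L^*=3/5$. With the steps $\zeta/\sqrt t$ of [15], for any $\zeta>0$, the first coordinate of $\bar w_T$ almost surely has every point of $[-\sqrt{21}/5,\sqrt{21}/5]$ as a limit point. With exponent $0.49$ or $0.51$, the output converges.

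The exponent $1/2$ is critical because only there does the walk accumulate variance of order one between times $T$ and $2T$. A similar transition is known for occupation measures of Markov chains whose jump probabilities decay like $1/t$ [2]. All the limit points in this example give the same ranking. The cost of the walk in risk appears when an informative feature is weak, as in Theorem 1.

**Restoring convergence.** Set aside one example $x_0$ and run SOLAM on $x_t-x_0$, with $2\kappa$ in place of $\kappa$. The risk $L$ is unchanged. Conditionally on $x_0$, the shifted data are i.i.d. and almost surely have no intercept. By Theorem 2(a), the output then converges almost surely for every bounded distribution and every $\theta\in(0,1)$. The cost is one stored example.

## 5 Conclusion

For $d\ge2$ and $R\kappa\le1/10$, no rule that chooses the steps from past data, combined with any averaging, improves SOLAM's worst-case rate beyond $1/\sqrt{p_0T}$. A constant step attains this rate. Among the power-law steps with $0<\theta<1$, the rate-optimal exponent is also the only one at which the output can fail to converge on a problem with positive optimal risk.

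These results concern SOLAM's update and the square-loss risk. The lower bound uses a common step for $(w,a,b)$, chosen before the current example is seen. It does not cover restarts, centered features or separate steps for $a$ and $b$. The dual update plays no role in it, since the proof applies to any $\mathcal F_t$-measurable $\alpha_t\in[-2R\kappa,2R\kappa]$. We leave open the lower bound for $R\kappa>1/10$, and convergence in the perfect-fit case $L^*=0$ with an intercept and an interior minimizer.
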